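# Scaled Partial Envelope Estimation with a Growing Number of Responses: An Effective Resistance Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic theory of the scaled partial envelope estimator has been confined to a fixed parameter in a fixed dimension. We let the parameter, the number $r$ of responses and the number of nuisance covariates vary with the sample size. The envelope dimension $u$ and the number of predictors of interest stay fixed, and we assume bounded spectra and an identifiability margin. The envelope defines an electrical network on the responses, and a weighted sum $\kappa$ of its effective resistances governs the required sample size. Under normal errors, if $\kappa$ is negligible relative to the effective sample size, the global maximum likelihood estimator exists with probability tending to one, and its classical linear expansion and normal approximation hold in operator norm. Suppose in addition that the $u$th singular value of the standardized coefficient matrix stays away from zero and $2\le u\le r-2$. Then the condition is necessary for the expansion and, when $r$ is bounded, for the normal approximation. We also give a sufficient condition for non-normal errors under moment assumptions, and find the generic rank of the efficiency gain in fixed dimension.

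*Key words and phrases:* Asymptotic normality; Diverging dimension; Effective resistance; Identifiability; Scaled envelope model.

## 1. Introduction

Consider the multivariate linear regression

$$Y=\alpha+\beta_1X_1+\beta_2X_2+\varepsilon, \tag{1.1}$$

with response $Y\in\mathbb R^r$, non-stochastic predictors $X_1\in\mathbb R^{p}$ and $X_2\in\mathbb R^{p_2}$, and an error with mean zero and covariance matrix $\Sigma>0$. There are $n$ observations with independent, identically distributed errors. The target is $\theta=(\beta_1,\Sigma)$.

Cook et al. (2010) showed that regression coefficients can be estimated more precisely when their span lies in a small reducing subspace of $\Sigma$. Su and Cook (2011) imposed this structure on $\beta_1$ alone. Cook and Su (2013) removed its dependence on units by estimating a scale for each response. Zhang et al. (2023) combined these two ideas in the scaled partial envelope model. Their main result, Proposition 2, asserts a normal limit with an explicit covariance matrix $V$ under normal errors. Their Proposition 3 asserts asymptotic normality under finite fourth moments.

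Results of this kind are usually derived from Shapiro (1986), and concern a fixed regular point in a fixed dimension. Su et al. (2016) allowed $r$ to grow for a penalized sparse envelope, and Kwon and Zou (2023) studied prediction with many predictors and fixed $r$. Neither paper estimates scales. A scaled model has $r-1$ scale parameters, which range over a noncompact set and can be weakly identified even when $\theta$ is easy to estimate. To our knowledge, it has not been determined how many observations the normal approximation then needs.

We answer this with one index $\kappa$, computed from the envelope. Let $m=n-p_2-1$. Under normal errors and conditions (C1)–(C2) below, $\kappa=o(m)$ gives the normal approximation with covariance $V$ for the whole estimator, with $r$ and $p_2$ allowed to diverge. For well-connected envelopes the condition reads $r^2=o(m)$. Under the rank condition (C3) and for $2\le u\le r-2$, it is also necessary for the classical linear expansion, along every sequence of parameters. The converse exhibits fixed parameters at which the earlier normal limit fails.

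Section 2 reviews the model and defines $\kappa$. Section 3 treats estimation and identifiability. Section 4 states the asymptotic results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Scaled partial envelope model

### 2.1 Review of the model

The scaled partial envelope model of dimension $u$, $1\le u<r$, is (1.1) with

$$\beta_1=\Lambda\Gamma\eta,\qquad \Sigma=\Lambda(\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T)\Lambda. \tag{2.1}$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)>0$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal with $\Gamma\in\mathbb R^{r\times u}$, $\eta\in\mathbb R^{u\times p}$, and $\Omega,\Omega_0>0$. A common factor in $\Lambda$ can be absorbed by the other parameters. Let $\mathcal M$ be the set of all $\theta$ of this form. The case $p_2=0$ is the model of Cook and Su (2013).

Assume that the design has full rank and $m\ge r+p$. Let $g_1,\dots,g_n$ be the residuals from regressing $X_1$ on $(1,X_2)$, and put $\Sigma_X=m^{-1}\sum_i g_ig_i^T$. Let $\tilde\theta=(b,S)$, where $b$ is the least squares estimator of $\beta_1$ and $mS$ is the residual sum of squares matrix.

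Identify $\theta$ with $\{\operatorname{vec}(\beta_1)^T,\operatorname{vech}(\Sigma)^T\}^T$. Let $H$ be the gradient of the parametrization (2.1). Let $J$ be the normal Fisher information, whose quadratic form at $\delta=(\delta_b,\delta_S)$ is

$$\operatorname{tr}(\Sigma^{-1}\delta_b\Sigma_X\delta_b^T)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\delta_S)^2\}.$$

The covariance matrix of Zhang et al. (2023) and the $J$-orthogonal projection onto $\operatorname{span}(H)$ are

$$V=H(H^TJH)^\dagger H^T\le J^{-1},\qquad \mathcal P=VJ .$$

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}=I-Q_{\mathcal S}$.

### 2.2 The resistance index

Put $P=\Gamma\Gamma^T$, $Q=I-P$ and $h_i=P_{ii}$. Form a network on $\{1,\dots,r\}$ in which the edge $\{i,j\}$ has conductance $P_{ij}^2$. For $t\in\mathbb R^r$ and $T=\operatorname{diag}(t)$, its Laplacian $L$ satisfies

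$$|t|_L^2:=t^TLt=\sum_{i<j}P_{ij}^2(t_i-t_j)^2=|QT\Gamma|^2 .$$

Thus $|t|_L$ measures how far a small rescaling in direction $t$ moves the envelope.

If the network is connected, let $R_{ij}=(e_i-e_j)^TL^\dagger(e_i-e_j)$ be the effective resistance between $i$ and $j$. Define

$$\kappa=\sum_{i,j}h_iR_{ij},\qquad N(t)=\sum_{i,j}h_i(t_i-t_j)^2,\qquad \kappa_0=\max_{|t|_L=1}N(t).$$

Otherwise set $\kappa=\kappa_0=\infty$. Resistances are known to govern estimation from relative measurements (Barooah and Hespanha, 2009; Hendrickx et al., 2019). Squared inner products serve as edge weights in frame scaling (Kwok et al., 2019).

On $\mathbb D=\{t:\sum_jh_jt_j=0\}$ we have

$$N(t)=r|T\Gamma|^2+u|t|^2\ge r|t|_L^2 . \tag{2.2}$$

For a connected network, let $f_1,\dots,f_{r-1}$ be an orthonormal basis of $(\mathbb D,|\cdot|_L)$. Then $R_{ij}=\sum_k(f_{ki}-f_{kj})^2$, so

$$\kappa=\sum_kN(f_k),\qquad r\le\kappa_0\le\kappa,\qquad r(r-1)\le\kappa\le(r-1)\kappa_0 . \tag{2.3}$$

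Taking $t=e_j$ also gives $\kappa\ge u/h_j$ for every $j$.

**Example.** Let $u=2$ and $r\ge4$, and let row $j$ of $\Gamma$ be $(2/r)^{1/2}\{\cos(\pi j/r),\sin(\pi j/r)\}$. The nonzero eigenvalues of the circulant matrix $L$ are $1/r$, twice, and $2/r$, $r-3$ times. Since $N(t)=4|t|^2$ on $\mathbb D$, we get $\kappa=2r(r+1)$ and $\kappa_0=4r$.

## 3. Maximum likelihood estimators and identifiability

### 3.1 Maximum likelihood estimators

After $\alpha$ and $\beta_2$ are profiled out, normal likelihood estimation amounts to minimizing

$$\ell(\beta',\Sigma')=\log\det\Sigma'+\operatorname{tr}\left[\Sigma'^{-1}\{S+(b-\beta')\Sigma_X(b-\beta')^T\}\right]$$

over $\mathcal M$. A minimizer consists of the maximum likelihood estimator of $\beta_1$ and $n/m$ times that of $\Sigma$. This factor is negligible when $p_2$ is fixed.

Because $\mathcal M$ need not be closed, we let $\hat\theta=(\hat\beta_1,\hat\Sigma)$ be any measurable global minimizer of $\ell$ over the closure $\overline{\mathcal M}$ in $\{\Sigma'>0\}$. It exists when $S>0$, since $\ell$ then has compact sublevel sets. Every minimizer over $\mathcal M$ is an admissible choice of $\hat\theta$.

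### 3.2 Parameter identifiability

Put $\beta_o=\Gamma\eta\Sigma_X^{1/2}$ and $\Sigma_o=\Lambda^{-1}\Sigma\Lambda^{-1}$. In the following conditions, $c_0>0$ does not depend on $n$.

**(C1)** The integers $p$ and $u$ are fixed, the eigenvalues of $\Sigma_o$ lie in $[c_0,c_0^{-1}]$, and $\|\beta_o\|\le c_0^{-1}$.

**(C2)** For every $u$-dimensional subspace $\mathcal S$ and every diagonal $D>0$,
$$\|Q_{\mathcal S}\beta_o\|+\|Q_{\mathcal S}\Sigma_oP_{D\mathcal S}\|\ge c_0\|P_{\mathcal S}-P\|.$$

**(C3)** The $u$th singular value of $\beta_o$ is at least $c_0$.

The scales $\Lambda$ are unrestricted. The left side of (C2) vanishes exactly when $(\mathcal S,D)$ gives a scaled envelope representation of $(\beta_o,\Sigma_o)$. So (C2) says that the envelope is identified with a margin.

Condition (C3) implies (C2), because it gives $\|Q_{\mathcal S}\beta_o\|\ge c_0\|Q_{\mathcal S}\Gamma\|=c_0\|P_{\mathcal S}-P\|$. It requires $u\le p$. The next result covers $u>p$ as well.

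**Proposition 1.** *Fix $r,p,u$ and $\Sigma_X>0$, and put $\nu=p(r-u)-(r-1)$. For almost every value of the parameters in (2.1), the following hold.*

*(a) The matrix $J^{-1}-V$ has rank $\max(\nu,0)$.*

*(b) If $\nu\le0$, then $\theta$ is an interior point of $\mathcal M$.*

*(c) If $\nu>0$, then $\theta$ determines $\operatorname{span}(\Gamma)$, and determines $\Lambda$ up to a common factor. Moreover $\kappa<\infty$, and (C2) holds for some $c_0>0$.*

**Remark 1.** The number $\nu$ comes from the parameter counts of Cook and Su (2013) and Zhang et al. (2023). Proposition 1 shows that the count is generically exact and gives global identifiability. The analogous result for factor analysis is due to Bekker and ten Berge (1997). In case (b), which includes $p=1$, consistency of $\tilde\theta$ gives $\hat\theta=\tilde\theta$ with probability tending to one.

## 4. Theoretical properties of the scaled partial envelope estimator

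From now on $m\to\infty$, and $r$, $p_2$, the design and the parameters may depend on $n$. Errors are measured in the norm

$$\|(\delta_b,\delta_S)\|_*=\|\Lambda^{-1}\delta_b\Sigma_X^{1/2}\|+\|\Lambda^{-1}\delta_S\Lambda^{-1}\| .$$

**Proposition 2.** *Assume normal errors, (C1), (C2) and $\kappa/m\to0$. Then $\Pr(\hat\theta\in\mathcal M)\to1$, and*

$$\sqrt m\,\|\hat\theta-\theta-\mathcal P(\tilde\theta-\theta)\|_*\to0\quad\text{in probability}. \tag{4.1}$$

*On a suitable probability space there are $Z_n\sim N(0,V)$ such that*

$$\|\sqrt m(\hat\theta-\theta)-Z_n\|_*\to0\quad\text{in probability}. \tag{4.2}$$

*The estimated scales satisfy $\min_{c\in\mathbb R}\sum_j\{\log(\hat\lambda_j/\lambda_j)-c\}^2=O_p(\kappa/m)$.*

**Remark 2.** Statement (4.2) approximates the entire estimator, whose dimension may diverge. It allows $p_2/n\to1$. For a fixed parameter and convergent $\Sigma_X$, it is the normal limit of Zhang et al. (2023). Propositions 1 and 2 recover that limit at almost every fixed parameter, for all $r,p,u$.

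For non-normal errors, let $\Xi$ be the covariance matrix of $m^{-1/2}\sum_i(\varepsilon_ig_i^T\Sigma_X^{-1},\ \varepsilon_i\varepsilon_i^T-\Sigma)$. A *standardized contrast* of $\delta$ is $v^T\Lambda^{-1}\delta_b\Sigma_X^{1/2}w$ or $v^T\Lambda^{-1}\delta_S\Lambda^{-1}w$, where $v,w$ are nonrandom unit vectors.

**Proposition 3.** *Assume (C1), (C2), fixed $p_2$, and one of the following:*

*(a) $\sup_{|v|=1}\mathrm E(v^T\Lambda^{-1}\varepsilon)^8$ is bounded, and $r\kappa_0/m\to0$;*

*(b) $r$ and the law of $\Lambda^{-1}\varepsilon$ are fixed, this law has finite fourth moments, and $\kappa/m\to0$.*

*Then $\Pr(\hat\theta\in\mathcal M)\to1$ and (4.1) holds. Suppose also that $\max_ig_i^T\Sigma_X^{-1}g_i/m\to0$. Then for any fixed number of standardized contrasts, the Prokhorov distance between their joint laws under $\sqrt m(\hat\theta-\theta)$ and under $N(0,\mathcal P\Xi\mathcal P^T)$ tends to zero.*

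The last result shows that the condition of Proposition 2 is exact under the rank condition.

**Proposition 4.** *Assume normal errors, (C1), (C3) and $2\le u\le r-2$. Then (4.1) holds if and only if $\kappa/m\to0$. If $r$ is bounded, then (4.2) also holds if and only if $\kappa/m\to0$.*

**Remark 3.** Under these assumptions, (2.3) shows that (4.1) always requires $r^2=o(m)$. In the Example, $r^2=o(m)$ is necessary and sufficient. For bounded $r$, the normal approximation requires $mh_j\to\infty$ for every response.

**Remark 4.** At a fixed parameter with $\operatorname{rank}(\beta_1)=u$ and $2\le u\le r-2$, the limit $N(0,V)$ holds exactly when the network is connected. It fails, for instance, when one row of $\beta_1$ is zero. Proposition 2 of Zhang et al. (2023) therefore needs a regularity condition that its statement omits.

## 5. Concluding remarks

The index $\kappa$ accounts both for the number of scales and for how weakly they are identified. Under the assumptions of Proposition 4, it gives the exact order of sample size beyond which the classical expansion holds.

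Some questions remain open. For unbounded $r$, we prove necessity for the joint expansion (4.1), not for (4.2) or for an individual coefficient. The condition in Proposition 3(a) has the same order as $\kappa=o(m)$ for bounded $r$ and in the Example, but we do not claim that it is necessary in general. For $u>p$, we verify (C2) only generically in fixed dimension. We have also taken $u$ as given.

## Supplementary Materials

### S1. Preliminaries

Replace $Y$ by $\Lambda^{-1}Y$ and $X_1$ by $\Sigma_X^{-1/2}X_1$. By equivariance we may assume $\Lambda=I$, $\Sigma_X=I$ and $\beta:=\beta_1=\Gamma\eta$. Put $\delta=\tilde\theta-\theta$ and $a=(r/m)^{1/2}$. Constants $c,C>0$ do not depend on $n$. Inner products are Frobenius inner products. The operator and Frobenius norms are equivalent on matrices of bounded rank.

**Pairs of subspaces.** Let $\mathcal R$ be the set of pairs $(\mathcal S,D\mathcal S)$ with $\dim\mathcal S=u$ and $D>0$ diagonal, and let $\overline{\mathcal R}$ be its closure. Say that $(\mathcal S,\mathcal T)$ *represents* $(\beta',\Sigma')$ if $\operatorname{span}(\beta')\subseteq\mathcal S$ and $\Sigma'\mathcal T=\mathcal S$. Taking $\mathcal S=\operatorname{span}(\Lambda'\Gamma')$ and $D=\Lambda'^{-2}$ shows that $\mathcal M$ consists of the points represented by pairs in $\mathcal R$.

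A representing pair has $\mathcal S\cap\mathcal T^\perp=\{0\}$. Let $\Pi$ be the projection onto $\mathcal S$ along $\mathcal T^\perp$. If pairs with projections $\Pi_k$ converge to this pair, they represent the points

$$\left(\Pi_k\beta',\ \Pi_k\Sigma'\Pi_k^T+(I-\Pi_k)\Sigma'(I-\Pi_k)^T\right)\to(\beta',\Sigma'). \tag{S1}$$

Since the Grassmannian is compact, it follows that $\overline{\mathcal M}$ consists of the points represented by pairs in $\overline{\mathcal R}$.

Let $G_0,G_1,G_2$ be bases of $\mathcal S^\perp,\mathcal S,\mathcal T$. Representation means $G_0^T\beta'=0$ and $G_0^T\Sigma'G_2=0$, so the likelihood factorizes in the coordinates $(G_2^TY,G_0^TY)$. For a given pair, $\ell$ is therefore uniquely minimized at

$$\beta'=\Pi b,\qquad \Sigma'=\Pi S\Pi^T+(I-\Pi)(S+bb^T)(I-\Pi)^T. \tag{S2}$$

Up to a term free of the pair, the minimum is

$$F=\log\det(G_2^TSG_2)+\log\det\{G_1^T(S+bb^T)^{-1}G_1\}-\log\{\det(G_1^TG_2)^2\}.$$

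**Local coordinates.** Let $\mathbb E=\{A\in\mathbb R^{r\times u}:\Gamma^TA=0\}$. We identify $x=(A,B)\in\mathbb E^2$ with the pair having bases $G_1=\Gamma+A$ and $G_2=\Gamma+B$. With $K(x)=A\Omega-\Sigma B$, define

$$\mathcal Kx=\left(\Sigma^{-1/2}A\eta,\ \Sigma^{-1/2}K(x)\Omega^{-1/2}\right),\qquad \mathcal Lx=\left(A\eta,\ K(x)\Gamma^T+\Gamma K(x)^T\right),$$

$$z(\delta)=\left(\Sigma^{-1/2}Q\delta_b,\ \Sigma^{-1/2}Q\delta_S\Gamma\Omega^{-1/2}\right),$$

$$\mathbb T=\{(U-QT\Gamma,\ U+QT\Gamma):U\in\mathbb E,\ t\in\mathbb R^r\}.$$

Then $z(\mathcal Lx)=\mathcal Kx$ and $\|\mathcal Lx\|_*\asymp|\mathcal Kx|$. The range $\mathbb F$ of $z(\cdot)$ has dimension $(p+u)(r-u)$.

Moving $\Lambda$ along $I-sT$ and the envelope along $\operatorname{span}(\Gamma+sU)$ gives $x$ the velocity $(U-QT\Gamma,U+QT\Gamma)$. The matrix $G=Q-A\Gamma^T$ is a projection with kernel $\mathcal S$. Differentiating $G\beta'=0$ and $G\Sigma'(\Gamma+B)=0$, and varying $\eta,\Omega,\Omega_0$ freely, gives

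$$\operatorname{span}(H)=\{\delta':z(\delta')\in\mathcal K\mathbb T\}.$$

The Fisher form is $|z(\delta)|^2$ plus a form in $(P\delta_b,P\delta_SP,Q\delta_SQ)$. Hence

$$\mathcal P\delta=(P\delta_b,\ P\delta_SP+Q\delta_SQ)+\mathcal Lx,\qquad x\in\arg\min_{x'\in\mathbb T}|\mathcal Kx'-z(\delta)|. \tag{S3}$$

We have $Q_{\mathcal S}G=Q_{\mathcal S}$, $GQ_{\mathcal S}=G$, $G\beta=-A\eta$ and $G\Sigma(\Gamma+B)=-K(x)$. So for $|x|\le1$, the left side of (C2) is comparable to $|\mathcal Kx|$. Condition (C2) extends to $\overline{\mathcal R}$ by continuity, and $|B|\le C(|A|+|K(x)|)$. Thus (C1) and (C2) give

$$|\mathcal Kx|\ge c|x|\quad\text{for }x\in\overline{\mathcal R}\text{ with }|x|\le1,\text{ and for }x\in\mathbb T. \tag{S4}$$

The second case follows from the first by differentiating curves. In particular, $\mathcal P$ is uniformly bounded in $\|\cdot\|_*$.

Given an approximation $\delta^\circ$ to $\delta$, put $z=z(\delta^\circ)$ and $q(x)=|\mathcal Kx-z|^2$. Let $x^*=(A^*,B^*)$ minimize $q$ on $\mathbb T$. The functional $x\mapsto\langle z-\mathcal Kx^*,\mathcal Kx\rangle$ vanishes on $\mathbb T$. It therefore equals $\langle W,B-A\rangle$ for some $W$ in

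$$\mathbb W=\{W\in\mathbb E:\langle W,T\Gamma\rangle=0\text{ for all }t\}.$$

Consequently

$$q(x)=q(x^*)+|\mathcal K(x-x^*)|^2-2\langle W,B-A\rangle. \tag{S5}$$

Both $x^*$ and $W$ are uniformly bounded, nonrandom linear functions of $z$.

**Lemma 1.** *Assume (C1), (C2), $a\to0$, $\|\delta\|_*=O_p(a)$ and $\|\delta-\delta^\circ\|_*=O_p(a^2)$. With probability tending to one, every pair in $\overline{\mathcal R}$ representing $\hat\theta$ has local coordinates $\hat x=(\hat A,\hat B)$. Uniformly over these pairs, $|\hat x|=O_p(a)$ and*

$$\hat\theta-\theta-\mathcal P\delta=\mathcal L(\hat x-x^*)+O_p(a^2). \tag{S6}$$

*Moreover $\nabla F-\nabla q=O_p(a^2)$, uniformly on any ball about zero of radius $O_p(a)$.*

*Proof.* If $\mu_k$ are the eigenvalues of $\Sigma'^{-1}S$, then

$$\ell(\beta',\Sigma')-\ell(b,S)=\sum_k(\mu_k-1-\log\mu_k)+|\Sigma'^{-1/2}(b-\beta')|^2. \tag{S7}$$

At $(\beta,PSP+QSQ)\in\mathcal M$ this is $O_p(a^2)$, because $PSQ+QSP$ has rank at most $2u$ and norm $O_p(a)$. Hence $\|\hat\theta-\theta\|_*=O_p(a)$.

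For a representing pair, $Q_{\mathcal S}\hat\beta_1=0$ and $Q_{\mathcal S}\hat\Sigma P_{\mathcal T}=0$. So (C2) gives $\|P_{\mathcal S}-P\|=O_p(a)$. Also $\Sigma QP_{\mathcal T}=Q\Sigma P_{\mathcal T}=O_p(a)$. This proves $|\hat x|=O_p(a)$.

We have $\Pi=P+A\Gamma^T+\Gamma B^T+O(|x|^2)$. Substituting in (S2) gives, up to $O(|x|^2+\|\delta\|_*^2)$,

$$b-\beta'=Q\delta_b-A\eta,\qquad S-\Sigma'=\{Q\delta_S\Gamma-K(x)\}\Gamma^T+\Gamma\{Q\delta_S\Gamma-K(x)\}^T.$$

Comparison with (S3) proves (S6).

These formulas also show that the Taylor expansion of (S7) in $(x,\delta)$, evaluated at (S2), starts with $|\mathcal Kx-z(\delta)|^2$. This function differs from $F$ by a term free of $x$. The function $F$ is composed of products, inverses of well-conditioned matrices and $u\times u$ log determinants. Its third derivatives in $(x,\delta)$, for the norm $|x|+\|\delta\|_*$, are thus bounded near zero uniformly in $r$. The gradient bound follows. ∎

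For $U\in\mathbb E$ and $\|t\|_\infty\le1$, put $E=\Gamma^TT(\Gamma+U)$. When $\|E\|<1$, define

$$\Psi_\pm=\{U\pm QT(\Gamma+U)\}(I\pm E)^{-1},\qquad x(U,t)=(\Psi_-,\Psi_+).$$

Then $\operatorname{span}(\Gamma+\Psi_\pm)=(I\pm T)\operatorname{span}(\Gamma+U)$. So $x(U,t)\in\mathcal R$ if $\|t\|_\infty<1$, and $x(U,t)\in\overline{\mathcal R}$ in general. We will use the exact identity

$$\Psi_\pm=U\pm QT\Gamma\pm QTU\mp\Psi_\pm E. \tag{S8}$$

For $t\in\mathbb D$ and bounded $U$, (2.2) gives

$$|E|\le C\{N(t)/r\}^{1/2}\le C(\kappa_0/r)^{1/2}|t|_L. \tag{S9}$$

The next lemma shows that these coordinates cover all nearby pairs, including those with very unequal scales.

**Lemma 2.** *Suppose the network is connected. Every $x\in\overline{\mathcal R}$ with $|x|<c(r/\kappa_0)^{1/2}$ equals $x(U,t)$ for some $U\in\mathbb E$ and $t\in\mathbb D$ with $\|t\|_\infty\le1$ and $|U|+|t|_L\le C|x|$. If $x=(\mathcal S,D\mathcal S)$, one can take $(I+T)(I-T)^{-1}$ proportional to $D$.*

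*Proof.* First let $x=(\mathcal S,D\mathcal S)\in\mathcal R$. By the intermediate value theorem, we can rescale $D$ so that $T=(D-I)(D+I)^{-1}$ has $t\in\mathbb D$.

Since $\Pi=G_1(G_1^TDG_1)^{-1}G_1^TD$, the matrix $D\Pi$ is symmetric. Hence so is $(I+T)\Pi(I-T)$. Writing $\Pi=P+(\Pi-P)$ and using $\|I\pm T\|\le2$, we obtain $2|TP-PT|\le8|\Pi-P|$. As $|TP-PT|^2=2|t|_L^2$, this gives $|t|_L\le C|x|$. By (2.2), $|T\Gamma|\le(\kappa_0/r)^{1/2}|t|_L$ is small when $c$ is small.

Write $D(\Gamma+A)=(\Gamma+B)C_1$. Then

$$\Gamma^T(I+T)(\Gamma+A)=\Gamma^T(I-T)(\Gamma+B)C_1,$$

so $C_1=I+O(|T\Gamma|)$. Next,

$$2(I-T)^{-1}(\Gamma+A)=(I+D)(\Gamma+A)=\Gamma(I+C_1)+A+BC_1 .$$

Thus $U=(A+BC_1)(I+C_1)^{-1}$ has the required properties. The case $x\in\overline{\mathcal R}$ follows by taking a convergent subsequence of the coordinates $(U,t)$. ∎

For a connected network, write $x^*=(U^*-QT^*\Gamma,\ U^*+QT^*\Gamma)$ with $t^*\in\mathbb D$. Suprema over $t$ below are over $t\in\mathbb D$ with $|t|_L\le1$.

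**Lemma 3.** *Assume (C1), (C2) and a connected network. Suppose that $\mathrm E\langle\zeta,z\rangle^4\le C/m^2$ for all unit $\zeta$, or that $r$ is bounded and $z=O_p(m^{-1/2})$. Then for $Z\in\{W,U^*,B^*\}$,*

$$|Z|+|t^*|_L=O_p(a),\qquad N(t^*)=O_p(\kappa/m),$$
$$\sup_t|TZ|=O_p\{(\kappa/m)^{1/2}\},\qquad |T^*Z|=O_p(\kappa^{1/2}/m).$$

*Furthermore,*

$$\sup_t|\langle W,TU^*\rangle|+(\kappa_0/r)^{1/2}|W^TU^*|=O_p\{(r\kappa_0)^{1/2}/m\}. \tag{S10}$$

*If $\sqrt m\,z$ is standard normal on $\mathbb F$, the right side of (S10) improves to $O_p(\kappa^{1/2}/m)$.*

*Proof.* For bounded $r$, everything follows from $|t|^2\le N(t)\le\kappa_0|t|_L^2$.

Otherwise put $\rho_j=\sum_kf_{kj}^2$. Then $t_j^2\le\rho_j|t|_L^2$ on $\mathbb D$, and $\sum_j\rho_j\le\kappa$. The coordinates of $t^*$ in the basis $(f_k)$ have second moment matrix at most $CI/m$. Hence $\mathrm E|t^*|_L^2\le Ca^2$ and $\mathrm EN(t^*)\le C\kappa/m$.

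The rows $Z_j$ satisfy $\mathrm E|Z_j|^4\le C/m^2$, and $\mathrm Et_j^{*4}\le C\rho_j^2/m^2$. Therefore

$$\mathrm E|Z|^2\le Ca^2,\qquad \mathrm E\sum_j\rho_j|Z_j|^2\le C\kappa/m,\qquad \mathrm E|T^*Z|^2\le C\kappa/m^2 .$$

This proves the first four bounds. For (S10), use $|W^TU^*|=O_p(r/m)$ and

$$|\langle W,TU^*\rangle|\le|t|\Big(\sum_j|W_j|^2|U_j^*|^2\Big)^{1/2}=\kappa_0^{1/2}O_p(r^{1/2}/m).$$

In the normal case, $W$ and $x^*$ are functions of orthogonal components of $z$, so they are independent. With $T_k=\operatorname{diag}(f_k)$, conditioning on $U^*$ gives

$$\mathrm E\sum_k\langle W,T_kU^*\rangle^2\le\frac Cm\,\mathrm E\sum_k|T_kU^*|^2\le\frac{C\kappa}{m^2},\qquad \mathrm E|W^TU^*|^2\le\frac{Cr}{m^2}.\qquad∎$$

### S2. Proof of Proposition 1

Modulo the common factor in $\Lambda$ and the choice of bases, the parameters form a connected analytic semialgebraic manifold $\Phi$. An analytic matrix function on $\Phi$ has its maximal rank almost everywhere. In particular, almost everywhere all $P_{ij}\ne0$, so that $\kappa<\infty$.

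*Parts (a) and (b).* The rank of $J^{-1}-V$ is the codimension of $\mathcal K\mathbb T$ in $\mathbb F$. Generically $\Omega$ and $\Omega_0$ have disjoint spectra. Then $K(A,A+QT\Gamma)=0$ has a unique solution $A=A(t)$, and the codimension is $p(r-u)$ minus the rank of $t\mapsto A(t)\eta$. This map kills constants, so its rank is at most $\min\{p(r-u),r-1\}$. It suffices to attain this bound at one parameter.

If $u\le p$, take $\eta$ of rank $u$ and a connected network. The kernel then consists of the constants.

If $u>p$, take $\Omega=\operatorname{diag}(\omega_i)$ and $\Omega_0=\operatorname{diag}(\omega_{0k})$, and let any $p$ rows $\eta_i^T$ of $\eta$ be independent. For $k\le r-u$, let $I_k=\{(k-1)(p-1)+1,\dots,k(p-1)+1\}$ when this lies in $\{1,\dots,u\}$, and let $I_k=\{u-p+1,\dots,u\}$ otherwise. Put

$$(\Gamma,\Gamma_0)=\exp\left\{s\begin{pmatrix}0&-Z^T\\Z&0\end{pmatrix}\right\},\qquad Z_{ki}=1(i\in I_k)\frac{\omega_i-\omega_{0k}}{\omega_{0k}} .$$

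As $s\to0$, row $k$ of $s^{-1}\Gamma_0^TA(t)\eta$ tends to $\sum_{i\in I_k}(t_{u+k}-t_i)\eta_i^T$. The kernel of the limit consists of the vectors that are constant on each component of the graph joining $u+k$ to $I_k$.

If $\nu\le0$, this graph is a forest with $p(r-u)$ edges. If $\nu>0$, it is connected. The bound is thus attained for small $s\neq0$, proving (a). Part (b) follows from the submersion theorem.

*Part (c).* If $u\le p$, then (C3) holds almost everywhere, and $\mathcal S=\operatorname{span}(\beta)$ and $\mathcal T=\Sigma^{-1}\mathcal S$ are determined. Any admissible $D$ satisfies $QD\Gamma=0$, so it is scalar by connectivity.

Now let $u>p$. By (a), $\mathcal K$ is almost everywhere injective on $\mathbb T$, and the parametrization is an immersion there. We use three facts on semialgebraic sets (Bochnak et al., 1998, Chapter 2):

- Semialgebraic maps do not increase dimension.
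- For nonempty $\mathcal A$, $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$.
- Outside a subset of smaller dimension, $\mathcal A$ is locally a smooth manifold.

Apply these to $\overline{\mathcal M}$ and to the set of triples $(\theta',\mathcal S,\mathcal T)$ in which a pair in $\mathcal R$ represents $\theta'$. By (S1), for almost every parameter, $\overline{\mathcal M}$ is a manifold near $\theta$ with tangent space $\operatorname{span}(H)$, and no pair in $\overline{\mathcal R}\setminus\mathcal R$ represents $\theta$.

For a matrix $O$, write $O\cdot\theta=(O\beta,\ O\Sigma+\Sigma O^T)$. We claim that almost everywhere

$$e_ie_j^T\cdot\theta\notin\operatorname{span}(H)\quad\text{for all }i\ne j. \tag{S11}$$

Otherwise, analyticity gives membership almost everywhere for one pair $(i,j)$. Permutation symmetry then gives it for all pairs. Diagonal matrices $O$ always give tangent vectors, so $O\cdot\theta\in\operatorname{span}(H)$ for every $O$. But $z\{(A\Gamma^T-\Gamma B^T)\cdot\theta\}=\mathcal K(A,B)$, and $\mathcal K$ maps $\mathbb E^2$ onto $\mathbb F$ when $\eta$ has rank $p$. This contradicts (a), proving (S11).

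Let $\Lambda'$ occur in any representation of $\theta$. Transforming the responses by $\Lambda'\exp\{s(e_ie_j^T-e_je_i^T)\}\Lambda'^{-1}$ keeps $\theta$ in $\mathcal M$. Hence

$$\{(\lambda_i'/\lambda_j')e_ie_j^T-(\lambda_j'/\lambda_i')e_je_i^T\}\cdot\theta\in\operatorname{span}(H).$$

Two different values of $\lambda_i'/\lambda_j'$ would contradict (S11). So $\Lambda$ is determined up to a factor. Generically the columns of $\eta,\Omega\eta,\dots,\Omega^{u-1}\eta$ span $\mathbb R^u$, and then $\operatorname{span}(\Gamma)$ is determined too.

The left side of (C2) therefore vanishes on the compact set $\overline{\mathcal R}$ only at $x=0$. Near zero, Lemma 2 and (S8) give $\operatorname{dist}(x,\mathbb T)=O(|x|^2)$, since $\Gamma$ is fixed. Injectivity on $\mathbb T$ then gives $|\mathcal Kx|\ge c|x|$. These two facts prove (C2). ∎

### S3. Proof of Proposition 2

By (2.3), $a^2=o(m^{-1/2})$.

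*Step 1: Gaussian coupling.* This step needs only $r=o(m)$. By Bartlett's decomposition, $m\Sigma^{-1/2}S\Sigma^{-1/2}=\Delta\Delta^T$, where $\Delta$ is lower triangular with independent entries. These are standard normal below the diagonal, and $\Delta_{jj}\sim\chi_{m-p-j+1}$.

The Gaussian transport inequality (Talagrand, 1996) and logarithmic Sobolev inequality (Gross, 1975) bound the squared quadratic Wasserstein distance to $N(\sqrt k,1/2)$ by a constant times the relative Fisher information. For $\chi_k$ this information is

$$\mathrm E\left[\{(\chi_k-\sqrt k)^2-1\}^2/\chi_k^2\right]=O(1/k).$$

We can thus arrange that $\Delta=\sqrt m\,I+\Delta_1+O_p(r/\sqrt m)$ in operator norm. Here $\Delta_1$ has the same subdiagonal entries as $\Delta$ and independent $N(0,1/2)$ diagonal entries, so $\|\Delta_1\|=O_p(\sqrt r)$. Put

$$\delta^\circ=\left(\delta_b,\ m^{-1/2}\Sigma^{1/2}(\Delta_1+\Delta_1^T)\Sigma^{1/2}\right).$$

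Since $b$ is normal and independent of $S$, we have $\sqrt m\,\delta^\circ\sim N(0,J^{-1})$. Also $\|\delta^\circ\|_*=O_p(a)$ and $\|\delta-\delta^\circ\|_*=O_p(a^2)$. So Lemma 1 applies, and $\sqrt m\,z$ is standard normal on $\mathbb F$.

*Step 2: Coordinates of the estimator.* Since $a=o\{(r/\kappa_0)^{1/2}\}$, Lemma 2 gives $\hat x=x(U,t)$ with $|U|+|t|_L=O_p(a)$. At this stage we know only that $\|t\|_\infty\le1$. Put

$$d=|U-U^*|+|t-t^*|_L,\qquad d_+=d+m^{-1/2}.$$

We have $N(t)^{1/2}\le N(t^*)^{1/2}+\kappa^{1/2}d$. Lemma 3 and (S9) therefore give

$$a|E|+|TU^*|+|TW|=o_p(d_+). \tag{S12}$$

Also $\|t^*\|_\infty=o_p(1)$, so $x^\flat:=x(U^*,t^*)\in\mathcal R$ with probability tending to one. The same bounds with $d=0$, together with (S8), give

$$x^\flat=x^*+o_p(m^{-1/2}). \tag{S13}$$

*Step 3: The quadratic term.* By (S8) and (S12), the two components of $\hat x-x^*$ are

$$(U-U^*)\pm Q(T-T^*)\Gamma\pm QT(U-U^*)+o_p(d_+).$$

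Let $t'=(t-t^*)/(1+\|t^*\|_\infty)$ and $x'=x(U-U^*,t')$. Then $\|t'\|_\infty\le1$ and $\|t'-t\|_\infty=o_p(1)$. By (S9), the matrix $E'$ associated with $x'$ is $o_p(1)$. So $x'\in\overline{\mathcal R}$, and (S8) gives $\hat x-x^*=x'+o_p(d_+)$.

Up to $o_p(d)$, the half-sum of the components of $x'$ is $U-U^*$, and the half-difference is $QT'\Gamma+QT'(U-U^*)$. Hence $|x'|\asymp d$. By (S4),

$$|\mathcal K(\hat x-x^*)|\ge cd-o_p(d_+),\qquad |\hat x-x^\flat|=O_p(d_+). \tag{S14}$$

*Step 4: The linear term.* Write $\bar\Psi=\Psi_++\Psi_-$, and let $\bar\Psi^\flat,E^\flat$ denote the values at $(U^*,t^*)$. Since $W\in\mathbb W$, (S8) gives

$$\langle W,\Psi_+-\Psi_-\rangle=2\langle W,TU\rangle-\langle W,\bar\Psi E\rangle .$$

The difference between its values at $(U,t)$ and $(U^*,t^*)$ is

$$2\langle TW,U-U^*\rangle+2\langle W,(T-T^*)U^*\rangle-\langle W,(\bar\Psi-\bar\Psi^\flat)E\rangle-\langle W,\bar\Psi^\flat(E-E^\flat)\rangle .$$

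The first and third terms are $o_p(d_+^2)$, by (S12), (S14) and $|W|=O_p(a)$. By Lemma 3, the left side of (S10) is $o_p(m^{-1/2})$, so the second term is also $o_p(d_+^2)$.

For the fourth term,

$$E-E^\flat=\Gamma^T(T-T^*)(\Gamma+U)+\Gamma^TT^*(U-U^*)=O_p\{(\kappa_0/r)^{1/2}d\}.$$

By (S13), $W^T\bar\Psi^\flat=2W^TU^*+o_p(r^{1/2}/m)$. The fourth term is therefore $o_p(m^{-1/2})d=o_p(d_+^2)$.

*Step 5: Conclusion.* Since $F(\hat x)\le F(x^\flat)$, the gradient bound in Lemma 1 gives

$$q(\hat x)-q(x^\flat)\le O_p(a^2)|\hat x-x^\flat|=o_p(d_+^2).$$

By (S5), (S13) and Step 4, $|\mathcal K(\hat x-x^*)|=o_p(d_+)$. Then (S14) forces $d=o_p(m^{-1/2})$, and (S6) proves (4.1). Taking $Z_n=\sqrt m\,\mathcal P\delta^\circ$ proves (4.2).

Finally, $|t|^2\le N(t)=O_p(\kappa/m)=o_p(1)$. So $\hat x\in\mathcal R$, and hence $\hat\theta\in\mathcal M$, with probability tending to one. In Lemma 2 we may take $(I+T)(I-T)^{-1}$ proportional to $\hat\Lambda^{-2}$. This gives the bound on the scales. ∎

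### S4. Proof of Proposition 3

Take $\delta^\circ=m^{-1}\sum_i(\varepsilon_ig_i^T,\ \varepsilon_i\varepsilon_i^T-\Sigma)$. The matrix $\sum_i\varepsilon_i\varepsilon_i^T-mS$ is positive semidefinite with expected trace $O(r)$. Hence $\|\delta-\delta^\circ\|_*=O_p(a^2)$. Second moments give $\|\delta_b\|=O_p(a)$. For bounded $r$, they also give $\|\delta_S^\circ\|=O_p(a)$.

For $r\to\infty$ we use Corollary 2 of Tikhomirov (2018). It states that, for $n\ge2r$ independent copies $\xi_i$ of a centered isotropic vector whose unit projections have bounded eighth moments,

$$\Big\|n^{-1}\sum_i\xi_i\xi_i^T-I\Big\|\le C\Big\{n^{-1}\max_i|\xi_i|^2+(r/n)^{1/2}\Big\}$$

with probability at least $1-1/r$. Take $\xi_i=\Sigma^{-1/2}\varepsilon_i$. As $\mathrm E|\xi_i|^8\le Cr^4$, the first term is $O_p(rn^{-3/4})$. This is $O_p(a)$, because $r^2\le r\kappa_0=o(m)$. By passing to subsequences, Lemma 1 applies in every case.

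In case (a), a unit linear functional of $z$ is a sum of independent centered terms, and expanding its fourth power gives the moment condition of Lemma 3. In case (b), $z=O_p(m^{-1/2})$. In both cases $r\kappa_0=o(m)$, so the left side of (S10) is $o_p(m^{-1/2})$. Steps 2–5 of Section S3 now give $\Pr(\hat\theta\in\mathcal M)\to1$ and (4.1).

By (S3), a standardized contrast of $\mathcal P\delta^\circ$ is a sum of boundedly many terms $v^T\delta_b^\circ w$ and $v^T\delta_S^\circ w$, with $v,w$ bounded. The variables $(v^T\varepsilon)^2$ and $\{v^T(\varepsilon\varepsilon^T-\Sigma)w\}^2$ are uniformly integrable. With the leverage condition, this gives Lindeberg's condition. The covariance matrices of the contrasts are bounded, so the Lindeberg–Feller theorem along subsequences completes the proof. ∎

### S5. Proof of Proposition 4

Sufficiency is Proposition 2. For necessity, note that (C3) gives $p\ge u\ge2$ and $|\mathcal Kx|\asymp|x|$ on all of $\mathbb E^2$.

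Suppose that $\sqrt m\,z$ is standard normal. Then $W$ and $x^*$ are independent, and $x^*$ has covariance comparable to $I/m$ on $\mathbb T$. The same holds for $A^*$ and $B^*$ on $\mathbb E$, because $\mathbb T$ contains all pairs $(A,A)$. It also holds for $W$ on $\mathbb W$, since for unit $W_0\in\mathbb W$,

$$m\operatorname{var}\langle W,W_0\rangle=\operatorname{dist}^2\{\mathcal K(0,W_0),\mathcal K\mathbb T\}\asymp\operatorname{dist}^2\{(0,W_0),\mathbb T\}=1/2 .$$

We also use the following consequence of Gaussian hypercontractivity and the Paley–Zygmund inequality.

**(PZ)** A nonnegative polynomial of degree at most four in Gaussian variables is at least half its mean with probability bounded below by an absolute constant.

Assume (4.1) in Steps 1–5.

*Step 1: $r^2=o(m)$.* Suppose that $r^2\ge cm$ along a subsequence. Then $a\le1$, $m^{-1/2}=O(a^2)$ and $m^{-1/2}=o(a)$. In this step take $\delta^\circ=\delta$.

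Write $mS$ as a sum of $m-p$ outer products of independent normal vectors, and condition on their components in $\operatorname{span}(\Gamma)$. This shows that

$$\Sigma^{-1/2}QS\Gamma=m^{-1/2}Z(\Gamma^TS\Gamma)^{1/2},$$

with $Z$ standard normal on $\mathbb E$ and independent of $b$. Since $\Gamma^TS\Gamma=\Omega+o_p(1)$, the vector $z$ is within $o_p(a)$ of a $N(0,I/m)$ vector on $\mathbb F$.

Put $b_\perp=Q\delta_b-A^*\eta$ and $K_\perp=Q\delta_S\Gamma-K(x^*)$. These matrices and $A^*$ are $O_p(a)$. The codimension of $\mathcal K\mathbb T$ in $\mathbb F$ is at least $p(r-u)-r+1\ge r/2$ for large $r$. Means and variances for the Gaussian approximation now give, with probability tending to one,

$$|b_\perp|+|K_\perp|\ge ca,\qquad A^{*T}A^*\ge ca^2I,\qquad K_\perp^TA^*=o_p(a^2). \tag{S15}$$

By (4.1) and (C3), $\operatorname{span}(\hat\beta_1)=\operatorname{span}(\Gamma+\hat A)$ with $\hat A=A^*+o_p(a)$. Also

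$$\hat\Sigma=S-K_\perp\Gamma^T-\Gamma K_\perp^T+o_p(a^2).$$

Let $G=Q-\hat A\Gamma^T$. By (S2), $G\hat\Sigma G^T=G(S+bb^T)G^T$. Therefore

$$K_\perp\hat A^T+\hat AK_\perp^T=Gbb^TG^T+o_p(a^2).$$

The remainder has bounded rank, so taking traces gives $Gb=o_p(a)$. Hence $b_\perp=o_p(a)$. Multiplying the last display on the right by $\hat A$ then gives $K_\perp=o_p(a)$. This contradicts (S15).

*Step 2: A score equation.* We now use the Gaussian $\delta^\circ$ of Section S3. By Step 1, (S6) and (4.1),

$$\hat x=x^*+o_p(m^{-1/2}). \tag{S16}$$

The set $\overline{\mathcal R}$ is invariant under $(\mathcal S,\mathcal T)\mapsto(\mathcal S,e^{sT}\mathcal T)$. At $\hat x$, this flow moves $B$ with velocity

$$v(t)=QT(\Gamma+\hat B)-\hat B\Gamma^TT(\Gamma+\hat B).$$

Put $\hat W=-\tfrac12\nabla_BF(\hat x)\in\mathbb E$. Optimality, Lemma 1, (S5) and (S16) give

$$\langle\hat W,v(t)\rangle=0\ \text{ for all }t\in\mathbb R^r,\qquad \hat W=W+o_p(m^{-1/2}). \tag{S17}$$

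Suppose that $\kappa\ge cm$ along a subsequence. After passing to a further subsequence, one of the next three steps applies.

*Step 3: Disconnected networks.* Let $t$ be the indicator of a component. Then $T$ commutes with $P$, and $v(t)=\mathcal G\hat B$, where $\mathcal GB=TB-B\Gamma^TT\Gamma$.

The operator $\mathcal G$ is self-adjoint on $\mathbb E$ with eigenvalues in $\{0,\pm1\}$. Its rank $k$ is positive, because $T$ is not scalar. It kills every $QT'\Gamma$ with $T'$ diagonal, so its range lies in $\mathbb W$.

We have $|\mathcal GW|+|\mathcal GB^*|=O_p\{(k/m)^{1/2}\}$. So (S16) and (S17) give $\langle W,\mathcal GB^*\rangle^2=o_p(k/m^2)$. The mean of this square is at least $ck/m^2$, contradicting (PZ).

*Step 4: Connected networks with $r\to\infty$.* Here $r^2=o(\kappa)$. Uniformly over $t\in\mathbb D$ with $|t|_L\le1$, we have $\|t\|_\infty\le\kappa^{1/2}$ and $|T\Gamma|\le(\kappa/r)^{1/2}$. Lemma 3 and (S16) give

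$$|TW|+|T\hat B|+|v(t)|=O_p\{(\kappa/m)^{1/2}\}.$$

By (S17), $\langle W,v(t)\rangle=o_p(\kappa^{1/2}/m)$.

In this inner product, $QT\Gamma$ contributes zero. The term $\hat B\Gamma^TT\hat B=\hat B(QT\Gamma)^T\hat B$ contributes $O_p(a^3)=o_p(\kappa^{1/2}/m)$. Replacing $\hat B$ by $B^*$ in the other terms costs

$$(|TW|+|W||T\Gamma|)\,o_p(m^{-1/2})=o_p(\kappa^{1/2}/m).$$

Put $E_k=\Gamma^TT_k\Gamma$ and $\mathcal G_kB=QT_kB-BE_k$. Taking the supremum over $t$ yields

$$\sum_k\langle W,\mathcal G_kB^*\rangle^2=o_p(\kappa/m^2). \tag{S18}$$

By (PZ), it remains to show that the left side has mean at least $c\kappa/m^2$.

Let $(W_l)$ be an orthonormal basis of $\mathbb W$, with rows $w_{lj}^T$. Define

$$M_j=\sum_k(f_{kj}I-E_k)^2,\qquad \Theta=\sum_{l,j}w_{lj}^TM_jw_{lj}=\sum_{k,l}|T_kW_l-W_lE_k|^2 .$$

Each $\mathcal G_k$ is self-adjoint on $\mathbb E$, and $|\Gamma^TT_kW_l|\le1$. So the mean in question is at least

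$$cm^{-2}\sum_{k,l}|\mathcal G_kW_l|^2\ge cm^{-2}(\Theta-ur^2).$$

We prove that $\Theta\ge c\kappa$. Put $\sigma^2=\sum_k|E_k|^2$, and recall that $\rho_j=\sum_kf_{kj}^2$. Since $\operatorname{tr}E_k=0$, (2.2) and (2.3) give

$$\operatorname{tr}M_j=u\rho_j+\sigma^2,\qquad \sum_j\operatorname{tr}M_j=\kappa-r(r-1),\qquad \sigma^2\le\kappa/r .$$

Let $\gamma_j^T$ be row $j$ of $\Gamma$, so that $|\gamma_j|^2=h_j>0$. The matrices $QT_k\Gamma$ are orthonormal, with $j$th rows $\gamma_j^T(f_{kj}I-E_k)$. Bessel's inequality gives

$$\gamma_j^TM_j\gamma_j\le u. \tag{S19}$$

For unit $w\perp\gamma_j$, the functional $t\mapsto w^T(t_jI-\Gamma^TT\Gamma)w$ kills constants and equals one at $e_j$. As $|e_j|_L^2\le h_j$, this gives $w^TM_jw\ge1/h_j$. By (S19) and $u\le2(u-1)$, the trace of $M_j$ on $\gamma_j^\perp$ is at least $\operatorname{tr}(M_j)/3$.

Among matrices whose $j$th row is orthogonal to $\gamma_j$ for every $j$, the space $\mathbb W$ has codimension at most $u^2$. Therefore

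$$\Theta\ge\{\kappa-r(r-1)\}/3-u^2\max_j\operatorname{tr}M_j .$$

This suffices unless $\operatorname{tr}M_j>\kappa/(6u^2)$ for some $j$.

For such a $j$, we have $\rho_j\ge c\kappa$ and $\sigma^2=o(\rho_j)$, so eventually $M_j\ge\rho_jI/2$. Then (S19) gives $h_j\le2u/\rho_j$. For unit $w\perp\gamma_j$, the projection of $e_jw^T$ onto $\mathbb W$ has squared length

$$1-h_j-\sum_k(\gamma_j^TE_kw)^2\ge1-h_j(1+\sigma^2)\to1 .$$

Hence eventually $\sum_l|w_{lj}|^2\ge1/2$, and $\Theta\ge\rho_j/4\ge c\kappa$. This contradicts (S18).

*Step 5: Connected networks with fixed $r$.* Pass to a subsequence on which $\Gamma$ converges. Choose a set $\mathcal I$ of $u$ rows on which the limit is invertible. As in Cook et al. (2016), give a nearby subspace with basis $G$ the coordinates $G_{\mathcal I^c}G_{\mathcal I}^{-1}$. Regard their indices $e=(j,i)$ as the edges of the complete bipartite graph on $\mathcal I^c\cup\mathcal I$.

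Let $y,y',y''$ be the coordinates of the spans of $\Gamma$, $\Gamma+\hat A$ and $\Gamma+\hat B$. A diagonal matrix $D$ multiplies coordinate $(j,i)$ by $D_{jj}/D_{ii}$. Since $\hat x\in\overline{\mathcal R}$, every four-cycle with consecutive edges labelled $1,2,3,4$ satisfies

$$y'_1y''_2y'_3y''_4=y''_1y'_2y''_3y'_4 . \tag{S20}$$

The change of coordinates has a uniformly invertible derivative, which maps $QT\Gamma$ to $\{(t_j-t_i)y_{ji}\}$. Let $\mathbb B_n$ be the space of these arrays. Along a subsequence, $\mathbb B_n\to\mathbb B$. By (S16), we may also assume that $\sqrt m(y'-y,\ y''-y')$ converges in law to a normal vector $(\xi,\zeta)$ that is nondegenerate on $\mathbb R^{(r-u)\times u}\times\mathbb B$. Finally, we may assume that every edge is either *strong*, meaning $\sqrt m|y_e|\to\infty$, or *weak*, meaning $\sqrt m\,y_e\to\mu_e\in\mathbb R$.

Because $2\le u\le r-2$, each weak edge $e$ lies on a four-cycle. In (S20), divide each strong factor by its true value and multiply each weak factor by $\sqrt m$. The strong factors tend to one. Each weak edge $f$ contributes $\mu_f+\xi_f$ to one side of the limit and $\mu_f+\xi_f+\zeta_f$ to the other.

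Given $\zeta$, the vector $\xi$ has a density, so the limiting equality is a polynomial identity in $\xi$. Setting $\xi_e=-\mu_e$ forces $\zeta_e=0$. Thus every array in $\mathbb B$ vanishes on the weak edges.

Suppose the strong edges do not connect all $r$ vertices, and let $t$ indicate one of their components. The array $\{(t_j-t_i)y_{ji}\}\in\mathbb B_n$ is supported on weak edges. It is nonzero because $|t|_L>0$. After normalization, it has a nonzero limit point in $\mathbb B$ supported on weak edges, which is impossible.

So the strong edges connect all vertices. Since $|t|_L^2\asymp\sum(t_j-t_i)^2y_{ji}^2$, we get $N(t)\le o(m)|t|_L^2$ uniformly in $t$. This contradicts $\kappa\ge cm$. We have now shown that (4.1) implies $\kappa/m\to0$.

*Step 6: For bounded $r$, (4.2) implies (4.1).* Use the Gaussian $\delta^\circ$. By (S3) and (S6), $\mathcal K\hat x=z(\hat\theta-\theta)+O_p(1/m)$. Also $\mathcal Kx^*=z(\mathcal P\delta^\circ)$, and $\sqrt m\,\mathcal P\delta^\circ\sim N(0,V)$. Under (4.2), the Prokhorov distance between the laws of $\sqrt m\,\hat x$ and $\sqrt m\,x^*$ therefore tends to zero.

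Since $x^*\in\mathbb T$ and $\hat x\in\overline{\mathcal R}$, both $\operatorname{dist}(\hat x,\mathbb T)$ and $\operatorname{dist}(x^*,\overline{\mathcal R})$ are $o_p(m^{-1/2})$. Let $x^\flat$ be a point of $\overline{\mathcal R}$ nearest to $x^*$. As $W=O_p(m^{-1/2})$, the last term of (S5) is $o_p(1/m)$ at both $\hat x$ and $x^\flat$.

The inequality $F(\hat x)\le F(x^\flat)$ and Lemma 1 now give $|\mathcal K(\hat x-x^*)|^2=o_p(1/m)$. By (S6), this is (4.1). ∎
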